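# The Efficiency of Selfish Access Point Selection and Power Allocation in Multipath Uplink Networks, to Within Two Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an uplink network in which the access points (APs) occupy disjoint bands and treat interference as noise, while each mobile user selfishly selects one AP and a transmit spectrum. We determine how far a Nash equilibrium can be from the sum capacity $C$ that joint decoding and simultaneous connection to all APs would offer. Our main results assume single antennas, white noise, continuous frequency, and channels with at most $D+1$ taps whose gains at each AP are pairwise non-proportional. Let $R$ be the equilibrium throughput per AP, and suppose that no user's rate exceeds $R/m$. Over all network sizes, channels and equilibria, the worst value of $C-R$ is within two bits per second per hertz of
$$\log\Big(1+R\,\frac{\sinh H}{H}\Big),\qquad H=2D\operatorname{arcosh}\big(e^{R/(2Dm)}\big).$$
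For fixed $R$ and $D$, it tends to exactly $\log(1+R)$ as $m\to\infty$. We also prove upper bounds for finitely many subcarriers under random fading, and for multi-antenna APs that use successive decoding.

## I. Introduction

When several access points (APs) cover the same area, a mobile user (MU) must decide which AP to join and how to spread its power over that AP's band. Hong, Garcia, Barrera and Wilson [1] modeled the two decisions as one non-cooperative game. They proved that it has a pure Nash equilibrium, called a joint equilibrium profile (JEP), and gave distributed algorithms that reach one. In their simulations the JEP came close to an ideal network in which every MU uses all the APs at once. They left a quantitative account of this efficiency as an open problem, and that problem is the subject of this paper.

The single AP case is well understood. Multiuser water-filling achieves the sum capacity, and on a continuous band it separates the MUs in frequency [2], [3]. Selfish water-filling (WF) leads to the same allocation [4], [5]. With several APs, the association is a discrete variable and equilibria of different quality coexist. For single-channel APs, [6] evaluates the resulting price of anarchy by simulation.

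The worst-case guarantees known to us for related association problems are multiplicative. Vetta's argument for submodular objectives [7] yields a factor of two. The same factor is obtained in [8] for a downlink association mechanism, and in [9] for online downlink association. It does not explain the observation in [1]. Asymptotically optimal equilibria are obtained in [10] for a channel selection game, using a redesigned utility and random fading. For auctions, [11] shows that efficiency can improve when the players are small. In our game small players are not enough: with unrestricted gains, the factor two persists (Remark 3).

We show that the missing parameter is the delay spread. Let each channel have at most $D+1$ taps, under assumptions A-1) to A-4) below. Consider a JEP with throughput $R$ per AP in which no MU has a rate above $R/m$. We prove that the network sum capacity $C$ satisfies
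$$C\le R+\log(1+R)+\frac Rm+2\sqrt{\frac{DR}{m}}. \tag{1}$$
The bound does not otherwise depend on the numbers of MUs and APs, the path losses or the tap values. Thus $R/C\to1$ whenever $R,m\to\infty$ and $D=o(mR)$. Theorem 1 gives a sharper form of (1), and Theorem 2 shows that this form is tight within two bits for every $R$, $m$ and $D$. The condition on the equilibrium rates can be replaced by a condition on the network alone. To our knowledge, no additive bound of this kind was known for this game.

Like other price of anarchy proofs [7], [12], ours sums inequalities that come from unilateral deviations. The new step is the choice of the deviation. We construct a transmit spectrum whose shifts bound each MU's gain, at every frequency, by a smoothed version of the received spectrum. The smoothing preserves the potential of the game. The construction draws on classical potential theory for circular arcs [13], [14]. The matching examples use the Dolph–Chebyshev response [15], which is also the extremal polynomial in the sharp Remez inequality [16].

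Section II describes the game and the benchmarks. Section III contains the main results. Section IV treats finitely many subcarriers and multiple antennas. Section V concludes, and the longer proofs are in the Appendix.

*Notations:* Logarithms are natural, $[x]^+=\max\{x,0\}$, and $\mathrm j=\sqrt{-1}$. The frequency $f$ ranges over the circle $\mathbb R/\mathbb Z$. An integral without limits is taken over this circle, and $*$ is circular convolution. For a bounded function $G\ge0$, the single-user WF rate is
$$c(G)\triangleq\sup\Big\{\int\log(1+pG):\ p\ge0,\ \int p\le1\Big\}.$$

## II. The Joint AP Selection and Power Control Game

### A. System Model

There are $N$ MUs, indexed by $i$, and $W$ APs, indexed by $w$. Let $g_{i,w}(f)$ be the power gain from MU $i$ to AP $w$. We absorb the noise levels and the power budgets into the gains, so that both equal one. We assume the following.

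**A-1)** All terminals have one antenna. The APs use disjoint bands of unit width with white Gaussian noise.

**A-2)** Each AP decodes each of its MUs by treating the others as noise.

**A-3)** For an integer $D\ge1$, we have $g_{i,w}(f)=|h_{i,w}(e^{2\pi\mathrm jf})|^2$, where $h_{i,w}$ is a polynomial of degree at most $D$. We call such a function a *$D$-gain*.

**A-4)** No two nonzero gains at the same AP are proportional.

This is the wideband form of the model in [1], with multipath channels. The number $D$ is the product of the delay spread and the bandwidth. Assumption A-4) holds almost surely if the taps have a joint density. An AP that is out of an MU's range has zero gain.

### B. The Game and Its Equilibria

MU $i$ chooses an AP $\mathbf a[i]$ and a spectrum $p_i\ge0$ with $\int p_i\le1$. The received spectrum at AP $w$, and the rate of an MU with $\mathbf a[i]=w$, are
$$L_w\triangleq1+\sum_{i:\mathbf a[i]=w}p_ig_{i,w},\qquad R_i\triangleq\int\log\frac{L_w}{L_w-p_ig_{i,w}}.$$
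The throughput and the potential, both per unit of bandwidth, are
$$R\triangleq\frac1W\sum_iR_i,\qquad P\triangleq\frac1W\sum_w\int\log L_w .$$

A profile is a *power equilibrium* if no MU can raise its rate by changing only its spectrum. It is a *JEP* if no MU can raise its rate by changing its AP, its spectrum, or both. A unilateral move changes $R_i$ and $WP$ by the same amount, so every maximizer of $P$ is a JEP, as in [1].

The noise plus interference that an MU would meet at AP $w$ is at most $L_w$. Hence every JEP satisfies
$$c(g_{i,w}/L_w)\le R_i,\qquad\forall\, i,w. \tag{2}$$

The following facts are standard [1], [2], [4].

**Proposition 1.** *Every profile has $R\le P$. A power equilibrium maximizes $P$ for its association and has $R=P$.*

*Proof:* Fix an AP and drop its index. The inequality $\prod_i(1-p_ig_i/L)\ge1-\sum_ip_ig_i/L=1/L$ gives $R\le P$.

At a power equilibrium, each MU with a nonzero gain uses its full power. It has a water level $\nu_i$ such that $\nu_ig_i\le L$ almost everywhere, with equality where $p_i>0$. For any other spectra $p_i'$, concavity gives
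$$\int\log L'-\int\log L\le\sum_i\int(p_i'-p_i)g_i/L\le0 .$$
Two MUs $i,l$ can be received at the same frequency only where $\nu_ig_i=\nu_lg_l$. By A-3) and A-4) this is a finite set, so $R=P$. ∎

### C. The Benchmarks

Let $R^\star$ be the supremum of $R$ over all profiles. A more demanding benchmark allows every MU to transmit to all the APs, and allows optimal decoding. This is the sum capacity
$$C\triangleq\sup_q\frac1W\sum_w\int\log\Big(1+\sum_iq_{i,w}g_{i,w}\Big),\qquad q_{i,w}\ge0,\quad\sum_w\int q_{i,w}\le1 .$$
Clearly $R\le R^\star\le C$.

We also use the best throughput of orthogonal access when no MU occupies more than $1/m$ of a band in total:
$$C_m\triangleq\sup_{q,t}\frac1W\sum_{i,w}\int t_{i,w}\log\Big(1+\frac{q_{i,w}g_{i,w}}{t_{i,w}}\Big).$$
Here $q$ is as above, and the time shares satisfy $t_{i,w}\ge0$, $\sum_it_{i,w}\le1$ and $\sum_w\int t_{i,w}\le1/m$. A term with $t_{i,w}=0$ is zero. Concavity gives $C_m\le C$. Equality holds if the shares $t_{i,w}=q_{i,w}g_{i,w}/\sum_lq_{l,w}g_{l,w}$ of a capacity-achieving $q$ meet the last constraint.

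## III. The Efficiency of the JEP

### A. An Upper Bound on the Loss

For $x,m>0$, define
$$\rho=\frac xm,\qquad\beta=\sqrt{1-e^{-\rho/D}},\qquad H=2D\operatorname{artanh}\beta=2D\operatorname{arcosh}\big(e^{\rho/(2D)}\big), \tag{3}$$
$$\Gamma_m(x)\triangleq\log\Big(1+2x\,\frac{e^H-e^{H/2}}{H}\Big).$$

**Theorem 1.** *Under A-1) to A-4), every JEP has the following properties.*

*(a) If $R>0$, $m>0$ and $R_i\le R/m$ for all $i$, then $C\le R+\Gamma_m(R)$.*

*(b) Whatever the individual rates, $C_m\le R+\Gamma_m(\max\{R,2D/m\})$ for every $m\ge2$.*

Part (a) applies to any JEP of positive throughput by taking $m=R/\max_iR_i$. If all the rates are equal, this is the number of MUs per AP.

To read the bound, note that $H=\rho+2D\log(1+\beta)$, that $\beta\le\sqrt{\rho/D}$, and that $\cosh y\le e^{y^2/2}$. Therefore
$$\max\{\rho,2\sqrt{D\rho}\}\le H\le\rho+2\sqrt{D\rho}. \tag{4}$$
Since $1-e^{-H/2}\le H/2$, we also have $\Gamma_m(x)\le\log(1+x)+H$. So part (a) implies (1).

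The proof uses three lemmas. The first says that a multipath gain cannot rise far above a suitable local geometric mean of itself. It is proved in Appendix A.

**Lemma 1.** *For $\beta\in(0,1)$, let*
$$\kappa_\beta(f)\triangleq\frac1\beta\Bigg(1-\sqrt{\Big[1-\frac{\beta^2}{\sin^2\pi f}\Big]^+}\Bigg),\qquad\sigma(\beta)\triangleq\frac{2D}\beta\int_0^\beta\operatorname{artanh}b\,db .$$
*Then $\kappa_\beta$ is a probability density bounded by $1/\beta$. Every $D$-gain $g$ satisfies $\log g\le\sigma(\beta)+\kappa_\beta*\log g$ at every frequency.*

The second lemma bounds such a geometric mean by the WF rate.

**Lemma 2.** *If $\kappa\le1/\beta$ is a probability density and $G\ge0$ is bounded, then*
$$\exp\int\kappa\log G\le\beta\big(e^{c(G)/\beta}-1\big).$$

*Proof:* Transmit with the spectrum $\kappa$. Since $\beta\kappa\le1$, concavity gives $\log(1+\kappa G)\ge\beta\kappa\log(1+G/\beta)$. Jensen's inequality for the convex function $y\mapsto\log(1+e^y)$ then gives
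$$c(G)\ge\beta\log\Big(1+\beta^{-1}\exp\int\kappa\log G\Big).\qquad∎$$

The third lemma turns pointwise bounds on the gains into a bound on the capacity.

**Lemma 3.** *Let $\beta>0$, $\sigma\ge0$ and $\rho_i\ge0$. Suppose that functions $\widetilde L_w\ge1$ satisfy*
$$\frac1W\sum_w\int\log\widetilde L_w=P,\qquad g_{i,w}\le b_i\widetilde L_w,\qquad b_i\triangleq\beta e^\sigma(e^{\rho_i/\beta}-1). \tag{5}$$
*Let $x>0$ satisfy $x\ge\frac1W\sum_i\rho_i$, and put $F(y)\triangleq\log\big(1+m\beta e^\sigma(e^{y/(m\beta)}-1)\big)$.*

*(a) If $\rho_i\le x/m$ for all $i$, then $C\le P+F(x)$.*

*(b) If $m\beta\ge1$, then $C_m\le P+F(x)$.*

*Proof:* (a) We have $1+\sum_iq_{i,w}g_{i,w}\le\widetilde L_w(1+\sum_ib_iq_{i,w})$. Jensen's inequality gives $C\le P+\log(1+\frac1W\sum_ib_i)$. By convexity of the exponential,
$$b_i\le\frac{m\rho_i}{x}\,\beta e^\sigma(e^{x/(m\beta)}-1).$$
Summing over $i$ proves the claim.

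(b) Fix a feasible pair $(q,t)$ and put $\tau_i=\sum_w\int t_{i,w}$. Then $\tau_i\le1/m$ and $\sum_i\tau_i\le W$. MUs with $\tau_i=0$ contribute nothing and are omitted. By (5),
$$t_{i,w}\log\Big(1+\frac{q_{i,w}g_{i,w}}{t_{i,w}}\Big)\le t_{i,w}\log\widetilde L_w+t_{i,w}\log\Big(1+\frac{b_iq_{i,w}}{t_{i,w}}\Big).$$
After integration, the first terms on the right sum to at most $WP$. By Jensen's inequality, the second terms of MU $i$ sum to at most $\tau_i\log(1+b_i/\tau_i)$.

Since $m\tau_i\le1$, convexity gives $e^{\rho_i/\beta}-1\le m\tau_i(e^{\rho_i/(m\beta\tau_i)}-1)$. Hence $\log(1+b_i/\tau_i)\le F(\rho_i/\tau_i)$. The function $F$ is increasing and $F(0)=0$. It is concave because $m\beta e^\sigma\ge1$. Therefore $\sum_i\tau_iF(\rho_i/\tau_i)\le WF(x)$. ∎

We combine the lemmas in a form that also applies outside equilibrium.

**Proposition 2.** *Take any profile, numbers $\rho_i\ge\max_wc(g_{i,w}/L_w)$, and $x>0$ with $x\ge\frac1W\sum_i\rho_i$.*

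*(a) If $\rho_i\le x/m$ for all $i$, then $C\le P+\Gamma_m(x)$.*

*(b) If $m\ge2$ and $x\ge2D/m$, then $C_m\le P+\Gamma_m(x)$.*

*Proof:* Take $\rho,\beta,H$ from (3). Set $\sigma=\sigma(\beta)$ and $\widetilde L_w=\exp(\kappa_\beta*\log L_w)$. Then $\widetilde L_w\ge1$ and $\int\log\widetilde L_w=\int\log L_w$. Lemma 1, followed by Lemma 2 for each shift of $\kappa_\beta$, gives
$$g_{i,w}/\widetilde L_w\le e^\sigma\exp\big(\kappa_\beta*\log(g_{i,w}/L_w)\big)\le b_i .$$
Thus (5) holds.

Put $y=\rho/\beta$. Since $\int_0^\beta\operatorname{artanh}b\,db=\beta\operatorname{artanh}\beta+\frac12\log(1-\beta^2)$, we have $\sigma=H-y$. Moreover,
$$H\ge y=D\sum_{k\ge1}\frac{\beta^{2k-1}}k\ge D\sum_{k\ge1}\frac{\beta^{2k-1}}{2k-1}=\frac H2. \tag{6}$$
The function $(1-e^{-y})/y$ is decreasing, so
$$F(x)=\log\Big(1+xe^H\,\frac{1-e^{-y}}y\Big)\le\Gamma_m(x). \tag{7}$$
In case (b), $\beta^2\ge1-e^{-2/m^2}\ge1/m^2$. Both claims now follow from Lemma 3. ∎

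*Proof of Theorem 1:* By (2), Proposition 2 applies with $\rho_i=R_i$. Take $x=R$ in (a) and $x=\max\{R,2D/m\}$ in (b). Proposition 1 gives $P=R$. ∎

*Remark 1.* Equal bandwidths are only a convenience. Suppose that AP $w$ has width $B_w\ge1$ and polynomials of degree at most $DB_w$. Weight its integrals by $B_w$, and normalize by $\sum_wB_w$ in place of $W$. At that AP use the spectrum $\kappa_{\beta/B_w}/B_w\le1/\beta$. The constant in Lemma 1 is then at most $B_w\sigma(\beta/B_w)\le\sigma(\beta)$, since $\sigma$ is convex and vanishes at zero. Theorem 1 is therefore unchanged.

### B. Tightness of the Bound

The next theorem is proved in Appendix B.

**Theorem 2.** *Let $D\ge1$ and $R,m,\epsilon>0$, and let $H$ be given by (3) with $x=R$.*

*(a) Some network satisfying A-1) to A-4) has a JEP with throughput $R$, with all $R_i\le R/m$, and with*
$$C\ge C_m\ge R+\log\Big(1+R\,\frac{\sinh H}H\Big)-\epsilon .$$

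*(b) Let $m>D$ be an integer. Some such network with two APs and $2m$ MUs has a JEP in which each AP serves $m$ MUs at rate $R/m$, and*
$$R^\star\ge R+\log\Big(R\,\frac{\sinh H}H\cos^2\frac{\pi D}{2m}\Big)-\epsilon .$$

Let $\Delta(R,m,D)$ be the supremum of $C-R$ over all networks satisfying A-1) to A-4), and over all their JEPs with throughput $R$ and $\max_iR_i\le R/m$.

**Corollary 1.** *For all $R,m>0$ and $D\ge1$,*
$$0\le\Delta(R,m,D)-\log\Big(1+R\,\frac{\sinh H}H\Big)\le\log4 .$$
*With the other parameters fixed, $\Delta\to\log(1+R)$ as $m\to\infty$, and $\Delta/R\to1/m$ as $R\to\infty$.*

*Proof:* Combine Theorems 1(a) and 2(a) with $e^H-e^{H/2}\le2\sinh H$. As $m\to\infty$ we have $H\to0$, and the bounds of both theorems tend to $\log(1+R)$. The last limit follows from (4). ∎

*Remark 2.* For $m\ge2D$ and $R\ge1$, the loss in Theorem 2(b) is within $\log10+\epsilon$ of $\Gamma_m(R)$. In this range, selfish association between two APs already accounts for the worst case up to a constant. The better profile in that example needs neither joint decoding nor multiple connections.

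*Remark 3.* The inequality $\log(1+\sum_ix_i)\le\log L_w+\sum_i\log(1+x_i/L_w)$ and (2) give $R^\star\le P+R=2R$. This is the usual factor two [7]. Without A-3), it cannot be improved by making the MUs small. In the proof of Theorem 2(b), let $G$ equal $(e^R-1)/m$ on $|f|\le1/(2m)$ and zero elsewhere. Then $c(G)=R/m$, and the same construction gives $R^\star\ge R+\log(e^R-1)-\epsilon$ for every integer $m\ge2$.

### C. Large Networks and Distributed Operation

The following result has hypotheses on the channels only. See Appendix C for the proof.

**Corollary 2.** *(a) Suppose that $\sum_lg_{l,w}\ge2W$ and $g_{i,w}\le\theta\sum_lg_{l,w}$ for all $i$, $w$ and $f$. Then $C_m=C$ for all $m\le1/(2W\theta)$.*

*(b) Fix $W$ and $D$. Let the MUs' tap vectors be i.i.d., with a density and a finite fourth moment. Almost surely, as $N\to\infty$, we have $C=\log N+O(1)$ and, uniformly over all JEPs,*
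$$R\ge C-\log\log N-o(1).$$

The guarantee does not require an exact JEP. It tolerates the connection costs of [1], and it can be reached without any handoff.

**Corollary 3.** *Assume A-1) to A-4), and let $m\ge2$.*

*(a) Consider a power equilibrium in which MU $i$ can gain at most $c_i\ge0$ by changing its AP. Then*
$$C_m\le R+\Gamma_m\Big(\max\Big\{R+\frac1W\sum_ic_i,\ \frac{2D}m\Big\}\Big).$$

*(b) Let the MUs enter in any order. Each joins its best AP and water-fills against the earlier MUs, whose spectra stay fixed. Every power equilibrium of the resulting association satisfies the bound of Theorem 1(b).*

*Proof:* For (a), use Proposition 2(b) with $\rho_i=R_i+c_i$.

For (b), let $\rho_i$ be the rate of MU $i$ when it enters. The received spectra only grow, so $c(g_{i,w}/L_w)\le\rho_i$ after the last entry. By telescoping, the potential at that time is $P_0=\frac1W\sum_i\rho_i$. By Proposition 1, the power equilibrium has $R\ge P_0$. Apply Proposition 2(b) to the profile after the last entry, with $x=\max\{R,2D/m\}$. ∎

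## IV. Extensions

### A. Finitely Many Subcarriers

Let each AP have $K\ge2$ subcarriers. In the definitions of Section II, replace every integral by the average over $f=k/K$, $k=1,\dots,K$. This is the multi-carrier game of [1], with the channels divided equally among the APs. MUs may now share a subcarrier at equilibrium, which causes a further loss.

Let $g_{\max}$ be the largest gain, taken over the whole band in the multipath case. Put
$$\Lambda\triangleq\log(1+NKg_{\max}),\qquad\eta\triangleq\frac{N\Lambda}{KW}.$$

**Theorem 3.** *(a) Let the gains be samples of $D$-gains whose tap vectors are independent and have densities. Almost surely, for every JEP and every $m\ge2$,*
$$C_m\le R+\eta+\Gamma_m\big(\max\{R+2D\eta,\ 2D/m\}\big).$$

*(b) Let the gains instead be $\alpha_{i,w}X_{i,w}^k$, where the $X_{i,w}^k$ are independent unit exponentials, and let $\delta\in(0,1)$. With probability at least $1-\delta-NW2^{-K}$, for all $\alpha_{i,w}>0$, every JEP and every $m\ge1$,*
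$$C_m\le R+\eta+\log\Big(1+4\pi m\,(e^{R/m}-1)\log\frac{NWK}\delta\Big).$$

*In both parts, $C$ may replace $C_m$ if $R_i\le R/m$ for all $i$.*

The proof is in Appendix D. Part (b) is the Rayleigh model simulated in [1], and it covers all placements of the MUs and APs at once.

### B. Multiple Antennas

We return to a continuous band. Each AP now has $r$ antennas, and each MU has any number. The channel $\mathbf A_{i,w}(z)$ is a matrix polynomial of degree at most $D$, evaluated at $z=e^{2\pi\mathrm jf}$. MU $i$ chooses an AP and a covariance $\mathbf Q_i(f)\succeq0$ with $\int\operatorname{tr}\mathbf Q_i\le1$. For $\mathbf a[i]=w$, set
$$\mathbf L_w=\mathbf I+\sum_{l:\mathbf a[l]=w}\mathbf A_{l,w}\mathbf Q_l\mathbf A_{l,w}^*,\qquad R_i=\int\log\frac{\det\mathbf L_w}{\det(\mathbf L_w-\mathbf A_{i,w}\mathbf Q_i\mathbf A_{i,w}^*)}.$$
Define $R$, $P$ and $C$ as before, using log-determinants and dividing by $rW$ in place of $W$. The potential $P$ is the throughput when the APs decode the equilibrium signals successively [4]. It may now exceed $R$.

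**Theorem 4.** *In this model, and without A-4), every JEP with $R>0$ and $\max_iR_i\le R/m$ satisfies*
$$C\le P+\log(1+R)+2H,$$
*where $H$ is given by (3) with $x=R$.*

The proof is in Appendix E.

## V. Conclusion

For single-antenna wideband networks with finite delay spread, we determined the worst-case loss of selfish AP selection and power allocation to within two bits. The loss tends to $\log(1+R)$ as the MUs become small. Multipath adds to it through the single quantity $H$, which is of order $\sqrt{DR/m}$ when $R\le Dm$.

Several questions remain. We did not find the exact value of $\Delta$ for finite $m$, and we proved no matching lower bounds for Theorems 3 and 4. Theorem 4 does not bound the throughput of single-user receivers. Networks whose APs reuse the same band are also outside our analysis.

## VI. Appendix

### A. Proof of Lemma 1

A shift of a $D$-gain is a $D$-gain, and $\kappa_\beta$ is even. It therefore suffices to show that $\log g(0)\le\sigma(\beta)+\int\kappa_\beta\log g$ when $g(0)>0$.

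Write $g(f)=|h(e^{2\pi\mathrm jf})|^2$ and substitute $x=\cot\pi f$. Then $e^{2\pi\mathrm jf}=(x+\mathrm j)/(x-\mathrm j)$. The polynomial $(x-\mathrm j)^Dh\big(\frac{x+\mathrm j}{x-\mathrm j}\big)$ has degree $D$ and leading coefficient $h(1)\ne0$. If its zeros are $\zeta_1,\dots,\zeta_D$, then
$$\log g=\log g(0)+2\sum_{k=1}^D\log|x-\zeta_k|-2D\log|x-\mathrm j|. \tag{8}$$

Fix $b\in(0,1)$ and let $X=\sqrt{1-b^2}/b$. Any $\zeta\in\mathbb C$ can be written as $\frac X2(z+1/z)$ with $|z|\ge1$. Then
$$X\cos\phi-\zeta=-\tfrac{Xz}2\,(1-e^{\mathrm j\phi}/z)(1-e^{-\mathrm j\phi}/z).$$
Hence the mean of $\log|X\cos\phi-\zeta|$ over $\phi\in[0,2\pi]$ is $\log(X/2)+\log|z|\ge\log(X/2)$. For $\zeta=\mathrm j$ we have $|z|=(1+\sqrt{1+X^2})/X$, so $\log|z|=\operatorname{artanh}b$.

The variable $x=X\cos\phi$ has density $1/(\pi\sqrt{X^2-x^2})$. Put $s=|\sin\pi f|$, so that $X^2-x^2=b^{-2}-s^{-2}$ and $|dx|=\pi s^{-2}df$. The corresponding probability density of $f$ is
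$$\omega_b(f)=\frac b{s\sqrt{s^2-b^2}}\,\mathbf 1\{s>b\}.$$
Averaging (8) against it gives
$$\int\omega_b\log g\ge\log g(0)-2D\operatorname{artanh}b. \tag{9}$$

This is the classical Poisson–Jensen estimate for an arc. The density $\omega_b$ is unbounded, so Lemma 2 cannot use it. We remove the singularity by averaging over the arcs:
$$\frac1\beta\int_0^\beta\omega_b(f)\,db=\frac{s-\sqrt{[s^2-\beta^2]^+}}{\beta s}=\kappa_\beta(f)\le\frac1\beta .$$
Thus $\kappa_\beta$ is a probability density. Since $\log g$ is bounded above, we may average (9) over $b\in(0,\beta)$ and exchange the integrals. This proves the lemma. ∎

### B. Proof of Theorem 2

We first construct a gain with a high peak and a small WF rate. Let $T_D$ be the Chebyshev polynomial of degree $D$.

**Lemma 4.** *Let $\rho>0$, $\gamma=e^{-\rho/(2D)}$, $H=2D\operatorname{arcosh}(1/\gamma)$ and $\lambda=2\rho\tanh(H/2)/H$. Then $G(f)\triangleq\lambda\,T_D(\cos(\pi f)/\gamma)^2$ is a $D$-gain, and*
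$$c(G)\le\rho,\qquad G(0)=\rho\,\frac{\sinh H}H,\qquad G(f)\ge G(0)\cos^2(\pi Df)\quad\text{for }|f|\le\frac1{2D}.$$

*Proof:* The function $e^{\pi\mathrm jDf}T_D(\cos(\pi f)/\gamma)$ is a polynomial of degree $D$ in $e^{2\pi\mathrm jf}$, so $G$ is a $D$-gain.

For $|f|\le\frac12$, let $u(f)=2D\operatorname{arcosh}\max\{1,\cos(\pi f)/\gamma\}$, so that $0\le u\le u(0)=H$. We have $G/\lambda=\cosh^2(u/2)$ where $u>0$, and $G/\lambda\le1$ elsewhere. This gives the value of $G(0)$.

For $a\ge\gamma$ we have $\operatorname{arcosh}(a/\gamma)=\int_\gamma^a\frac{a\,dy}{y\sqrt{a^2-y^2}}$. Therefore
$$\int u=2D\int_\gamma^1\frac{dy}y\int_{\cos\pi f>y}\frac{\cos\pi f\,df}{\sqrt{\cos^2\pi f-y^2}}=2D\log\frac1\gamma=\rho,$$
where the substitution $s=\sin\pi f$ shows that the inner integral equals one.

Let $\psi(y)=\sup_{v\ge0}\{\log(1+vy)-v\}$. This equals $\log y-1+1/y$ for $y\ge1$, and zero for $y\le1$. Taking $v=\lambda p$ gives $c(G)\le\lambda+\int\psi(G/\lambda)$. With $\tau=\tanh(u/2)$, we have $e^{u/2}=(1+\tau)\cosh(u/2)$. Hence
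$$u-\psi(G/\lambda)=2\log(1+\tau)+\tau^2\ge2\tau\ge\frac{2u}H\tanh\frac H2,$$
where the last step uses the concavity of $\tanh$. Integrating gives $\rho-\int\psi(G/\lambda)\ge\lambda$, so $c(G)\le\rho$.

Finally, let $x=\cos\pi f$ with $|f|\le1/(2D)$. Let $x_k$ run over the positive zeros of $T_D$, so that $x_k\le x\le1$. The ratio $(x^2-y)/(1-y)$ is nonincreasing in $y<1$. Thus
$$\frac{T_D(x/\gamma)}{T_D(1/\gamma)}=x^{D\bmod2}\prod_k\frac{x^2-\gamma^2x_k^2}{1-\gamma^2x_k^2}\ge x^{D\bmod2}\prod_k\frac{x^2-x_k^2}{1-x_k^2}=T_D(x)=\cos\pi Df\ge0.\qquad∎$$

From now on, $G$ is the gain of Lemma 4 with $\rho=R/m$. It has a zero, and its only maximizer on the circle is $f=0$.

**Step 1) A symmetric cell.** Give $n\ge2$ MUs at one AP the gains $g_i(f)=s\,(1+\xi\cos2\pi(f-i/n))$, where $s>0$ and $0<\xi\le\frac12$. These are $1$-gains. Let $I_i$ be the interval of length $1/n$ centered at $i/n$. MU $i$ transmits $[\nu-1/g_i]^+$ on $I_i$ and nothing elsewhere, where the common level $\nu$ exhausts its power.

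Then $L=\max\{1,\nu\max_ig_i\}$, so each MU satisfies the WF conditions on the whole band. The rates are equal. Their sum is continuous in $s$ and takes every value in $(0,\infty)$. By Jensen's inequality, it is at most $\log(1+3ns/2)$.

**Step 2) Proof of (a).** Replacing $m$ by a slightly larger rational number only strengthens the constraints, and the bound is continuous in $m$. So let $m$ be rational, and take $W$ large with $N=mW$ an integer.

Place all the MUs at AP 1, as a symmetric cell with $\xi=\frac12$ and sum rate $WR$. Each MU has rate $R/m$. For $w\ge2$, set $g_{i,w}(f)=G(f-i/N)$. Since $c(G)\le R/m$, this profile is a JEP. Different gains at an AP have different maximizers, so A-4) holds.

For the benchmark, give MU $i$ the interval $I_i$ at every AP, with power density $m$. It uses total bandwidth $W/N=1/m$ and total power one. AP 1 then carries at least $\log(1+ms/2)\ge WR-\log(3W)$. Therefore
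$$C_m\ge R-\frac{\log(3W)}W+\frac{W-1}W\,N\int_{|f|\le1/(2N)}\log(1+mG).$$
As $W\to\infty$, the right side tends to $R+\log(1+mG(0))$. Lemma 4 gives the claim.

**Step 3) Proof of (b).** Make each of the two APs a symmetric cell with $m$ MUs and sum rate $R$. Their common received spectrum $L$ satisfies $\max L/\min L\le(1+\xi)/(1-\xi)$. Hence $\ell\triangleq\min L\ge e^R(1-\xi)/(1+\xi)$.

Give the $i$th MU of each cell the gain $\ell\,G(f-i/m)$ to the other AP. A move to that AP yields at most $c(G)\le R/m$, so the profile is a JEP. Assumption A-4) holds as in Step 2, because the cross gains have zeros and the gains within a cell do not.

Now move every MU to the other AP, and let it transmit with density $m$ on its interval $I_i$. There is no interference. By Lemma 4, the throughput is at least $\log\big(m\ell\,G(0)\cos^2\frac{\pi D}{2m}\big)$. Taking $\xi$ small completes the proof. ∎

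### C. Proof of Corollary 2

(a) The sum capacity is attained by multiuser water-filling over the union of the bands [2], [3]. That is, there are an optimal $q$ that uses full power and multipliers $\lambda_i\ge0$ with the following property. Writing $L_w^\circ=1+\sum_iq_{i,w}g_{i,w}$, we have $g_{i,w}\le\lambda_iL_w^\circ$ almost everywhere, with equality where $q_{i,w}>0$.

It follows that $\lambda_i=\sum_w\int q_{i,w}g_{i,w}/L_w^\circ$, so $\sum_i\lambda_i\le W$. Hence $\sum_lg_{l,w}\le WL_w^\circ$. The hypotheses now give $L_w^\circ\ge2$ and $\lambda_i\le W\theta$. The shares $t_{i,w}=q_{i,w}g_{i,w}/(L_w^\circ-1)$ satisfy $\sum_w\int t_{i,w}\le2\lambda_i\le1/m$, and they attain the value $C$.

(b) Apply the strong law of large numbers to the finitely many Fourier coefficients of the gains. It shows that $N^{-1}\sum_lg_{l,w}$ converges uniformly to $\mathbb E\,g_{1,w}$. This limit is continuous, and it is positive because the taps have a density. The moment assumption gives $\max_{i\le N,w,f}g_{i,w}(f)=o(\sqrt N)$ almost surely. So (a) applies with $m=\sqrt N$ for all large $N$.

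Flat spectra give $C\ge\log N-O(1)$. Jensen's inequality and $\sum_i\max_{w,f}g_{i,w}=O(N)$ give $R\le C\le\log N+O(1)$. In Theorem 1(b) we therefore have $H=o(1)$ by (4), and $C-R\le\log\log N+o(1)$. ∎

### D. Proof of Theorem 3

Superscripts denote subcarriers. Inequality (2) and Lemmas 2 and 3 hold for averages over subcarriers, with the same proofs.

**Step 1) Shared subcarriers.** We use the known forest structure of WF equilibria [17]. At one AP, join MU $i$ to subcarrier $k$ if $p_i^k>0$. Every edge satisfies $\nu_ig_i^k=L^k$. A cycle would force a product of ratios $g_i^k/g_i^{k'}$ to equal one, with one ratio for each MU on the cycle and $k\ne k'$.

In both models these ratios are independent and have no atoms. In (b) they do not involve the $\alpha_{i,w}$. There are finitely many possible cycles, so almost surely the graph of every JEP is a forest.

A forest with $n$ MUs has at most $n$ subcarriers of degree two or more. All other subcarriers contribute equally to $R$ and $P$. Since $p_i^k\le K$, we have $\log L^k\le\Lambda$. Hence $P\le R+\eta$.

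**Step 2) Proof of (a).** Let $J_k$ be the interval of length $1/K$ centered at $k/K$. Extend $L_w$ to the circle as a constant on each $J_k$. Fix $i$ and $w$, drop these indices, and let $\hat g^k=\sup_{J_k}g$.

For any spectrum $p$ on the circle, the values $p^k=K\int_{J_k}p\le K$ are feasible in the discrete game. By Jensen's inequality and the discrete form of (2),
$$\int\log\Big(1+\frac{pg}L\Big)\le\frac1K\sum_k\log\Big(1+\frac{p^k\hat g^k}{L^k}\Big)\le R_i+\frac1K\sum_k\log\frac{1+K\hat g^k}{1+Kg^k}.$$
The last sum is at most the total variation of $\log(1+Kg)$. This is at most $2D\Lambda$, because $g$ has at most $2D$ monotone arcs. So the WF rate on the circle is at most $\rho_i\triangleq R_i+2D\Lambda/K$, and $\frac1W\sum_i\rho_i=R+2D\eta$.

Take $x=\max\{R+2D\eta,2D/m\}$ and define $\widetilde L_w$ as in Proposition 2. Then $g_{i,w}\le b_i\widetilde L_w$ at every frequency, including the sample points. For each $l$, the intervals $k/K-J_l$ tile the circle as $k$ varies. Consequently $\sum_k\log\widetilde L_w(k/K)=\sum_l\log L_w^l$. Thus (5) holds in the discrete model. Lemma 3(b), inequality (7) and Step 1 give the claim.

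**Step 3) Proof of (b).** With probability at least $1-\delta$, all the $X_{i,w}^k$ are at most $\log(NWK/\delta)$. A unit exponential has $\mathbb EX^{-1/2}=\sqrt\pi$. By Markov's inequality, the geometric mean of $K$ independent copies is below $1/(4\pi)$ with probability at most $2^{-K}$.

Outside these events, every gain is at most $e^\sigma\triangleq4\pi\log(NWK/\delta)$ times its geometric mean over the subcarriers. Let $\widetilde L_w$ be the geometric mean of $L_w$. Lemma 2 with $\kappa=1$ gives (5) with $\beta=1$ and $\rho_i=R_i$. Lemma 3(b) and Step 1 give the claim.

Finally, suppose that all $R_i\le R/m$. Almost surely $R>0$, so summing over $i$ gives $m\le N/W$. Hence $\rho_i\le x/m$ in Step 2, and also in Step 3 with $x=R$. Lemma 3(a) then gives the same bounds for $C$. ∎

### E. Proof of Theorem 4

Take $\beta$ and $H$ from (3) with $x=R$, and put $a=(1-\beta)/(1+\beta)$. Then $D\log(1/a)=H$. The Poisson kernel of any point on the circle $|z|=a$ is a probability density bounded by $1/\beta$.

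At a JEP, an MU with $R_i=0$ has only zero channels, and we discard it. Define
$$b_i=\beta(e^{R_i/\beta}-1),\qquad\mu=1+\frac1{rW}\sum_ib_i,\qquad\lambda_i=\frac{b_i}\mu>0 .$$
Let $y=R/(m\beta)$. Convexity and (6) give $\mu\le1+R(e^y-1)/y\le(1+R)e^H$. It therefore suffices to prove $C\le P+\log\mu+H$.

**Step 1) Bounding the channels inside the disc.** We use the Wiener–Masani theorem [18]. It states that an integrable positive definite matrix function on the unit circle with integrable log-determinant equals $\mathbf V^*\mathbf V$ almost everywhere, where $\mathbf V$ has entries in the Hardy space $H^2$ and $\det\mathbf V$ is outer.

Fix an AP, drop its index, and apply this to $\mathbf L^{-1}\preceq\mathbf I$. Then $\|\mathbf V\|\le1$ in the disc, and the mean of $-\log|\det\mathbf V|^2$ on $|z|=a$ is $\int\log\det\mathbf L$.

For a unit vector $\mathbf v$, let $\varphi(z)=\|\mathbf V(z)\mathbf A_i(z)\mathbf v\|^2$. By transmitting $p(f)\mathbf v\mathbf v^*$ to this AP, MU $i$ obtains at least $\int\log(1+p\varphi)$. So the boundary values of $\varphi$ satisfy $c(\varphi)\le R_i$. The function $\log\varphi$ is subharmonic and bounded above, so it lies below the Poisson integral of its boundary values. Lemma 2 now gives
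$$\|\mathbf V(z)\mathbf A_i(z)\|^2\le b_i\qquad\text{for }|z|=a. \tag{10}$$

**Step 2) A dual bound.** For $z\in\mathbb C$, define
$$\Psi_w(z)=\sup_{\mathbf Q_i\succeq0}\Big\{\log\det\Big(\mathbf I+\sum_i\mathbf A_{i,w}(z)\mathbf Q_i\mathbf A_{i,w}(z)^*\Big)-\sum_i\lambda_i\operatorname{tr}\mathbf Q_i\Big\},$$
where the sums run over all the MUs. Let $M_w(s)$ be the mean of $\Psi_w$ on $|z|=s$. The power constraints give
$$rWC\le\sum_i\lambda_i+\sum_wM_w(1). \tag{11}$$

On $|z|=a$, multiply the matrix by $\mathbf V$ on the left and by $\mathbf V^*$ on the right. The arithmetic–geometric mean inequality and (10) bound the original log-determinant by
$$-\log|\det\mathbf V|^2+r\log\Big(1+\frac1r\sum_ib_i\operatorname{tr}\mathbf Q_i\Big).$$
Using $\log t\le\log\mu+t/\mu-1$, we obtain
$$M_w(a)\le U_w\triangleq\int\log\det\mathbf L_w+r\Big(\log\mu-1+\frac1\mu\Big). \tag{12}$$

**Step 3) Returning to the unit circle.** The polynomials $\mathbf A^\sharp_{i,w}(z)=z^D\mathbf A_{i,w}(1/z)$ describe the same network with the frequency axis reversed. So (12) also holds for their function $\Psi_w^\sharp$. On $|z|=1/a$ we have $\mathbf A_{i,w}(z)=z^D\mathbf A^\sharp_{i,w}(1/z)$, and hence $\Psi_w(z)\le\Psi^\sharp_w(1/z)+2rD\log(1/a)$. Thus $M_w(1/a)\le U_w+2rH$.

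For fixed $\mathbf Q_i$, the Cauchy–Binet formula writes the determinant in $\Psi_w$ as a sum of squared moduli of polynomials in $z$. Its logarithm is therefore subharmonic. Since all $\lambda_i>0$, the supremum can locally be restricted to a compact set. So $\Psi_w$ is continuous and subharmonic, and its circular means are convex in $\log s$ [13]. This gives
$$M_w(1)\le\tfrac12\big(M_w(a)+M_w(1/a)\big)\le U_w+rH .$$
Substitute this into (11) and use $\sum_i\lambda_i=rW(1-1/\mu)$. The result is $C\le P+\log\mu+H$. ∎
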